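# Reusing a Distribution Correction at Another Discount Factor: The Optimal Exponent under Value Realizability

Claude

*Autonomous unpublished manuscript*

## Contribution(s)

1. A bounded, realizable density ratio at discount factor $\beta$ and a realizable value function at discount factor $\gamma$ allow evaluation at $\gamma$ from $K$ trajectories. The rate is $K^{-\min\{1/2,\ \log\gamma/\log\beta\}}$, with a logarithmic factor at $\beta=\gamma^2$.
2. On large state spaces this exponent is optimal, even with a known ratio, two candidate value functions, a uniform behaviour policy and bounded coverage at $\gamma$.
3. Without a value class, known ratios at $k$ other discount factors leave an error governed by a Blaschke product.

**Context:** Rewards and trajectory lengths are bounded. The optimal estimator searches over finite function classes. Optimality concerns the exponent of $K$, and the lower bounds let the number of states grow with $K$.

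## Abstract

A density ratio for off-policy evaluation is fitted at one discount factor $\beta$. We ask how useful it is for evaluation at another discount factor $\gamma$. Consider a finite episodic Markov decision process with bounded rewards and trajectory lengths. Suppose that one finite class of bounded functions contains the ratio at $\beta$ and another contains the value function at $\gamma$. We give an estimator whose error from $K$ trajectories is of order $K^{-1/2}$ when $\beta>\gamma^2$ and of order $K^{-\log\gamma/\log\beta}$ when $\beta<\gamma^2$. It needs no Bellman completeness, no bound on the ratio at $\gamma$ and no knowledge of the behaviour policy. We prove a lower bound that matches up to logarithmic factors, on processes with many states and trajectory length of order $\log K$. It holds with a known ratio, two candidate value functions, bounded coverage at $\gamma$ and a uniform behaviour policy over at least $\beta^{-9}$ actions. Finally, the value class cannot be dropped: without it, a ratio at the wrong discount factor can leave a constant error until $K$ is exponential in the horizon.

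## 1 Introduction

Off-policy evaluation (OPE) estimates the return of a target policy from data gathered by a behaviour policy. Importance sampling corrects the mismatch with products of action probability ratios, whose variance can be exponential in the horizon. Distribution correction methods use a single density ratio instead (Liu et al., 2018; Nachum et al., 2019). When this ratio and the value function belong to known classes, OPE has polynomial sample complexity (Uehara et al., 2020). When only the value function does, it can be intractable even under good coverage (Foster et al., 2022; Jia et al., 2024).

The density ratio depends on the discount factor. Che et al. (2025) learn it by regressing discounted importance sampling products on states, a method called Average-DICE. They identify sensitivity to the discount factor as a limitation and advise tuning again for each value. Their regression targets also become heavier-tailed as the discount factor grows, so one would prefer to fit the ratio at a short horizon. This leads to our question: if a correction is right at discount factor $\beta$, how well can we evaluate at discount factor $\gamma$?

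Under value realizability, the answer depends on

$$p=\frac{\log\beta}{\log\gamma}.$$

For discount factors near one, this is approximately the evaluation horizon divided by the correction horizon. We show that the optimal error exponent is $1/\max\{2,p\}$. A correction at more than half the horizon preserves the parametric rate. A correction at any fixed fraction of the horizon still gives polynomial sample complexity, with accuracy $\varepsilon$ costing order $\varepsilon^{-p}$ trajectories when $p>2$.

Contraction arguments in $L^2$ stop at $p=2$. We pass this threshold by testing temporal difference errors against higher powers of the difference between two candidate value functions.

A slow rate would be unsurprising if the data missed the states that matter at $\gamma$. Our lower bound holds even though the data cover those states with a bounded ratio and consist of complete trajectories from a known uniform policy. A second lower bound shows that the transfer relies on the value class.

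For example, take $\beta=0.95$, the value at which Average-DICE was tuned. With a realizable value class, the rate is $K^{-1/2}$ for every $\gamma\le0.974$. At $\gamma=0.99$, the optimal exponent is about $0.196$. Without a value class it is at most $0.015$.

## 2 Background

**Notation.** For a measure $\xi$ and a function $f$ on a finite set, $\langle\xi,f\rangle=\sum_x\xi(x)f(x)$. Measures are row vectors, and inequalities between them hold entrywise. We fix $\beta,\gamma\in(0,1)$ and write $H=1/(1-\gamma)$. Note that $\gamma^p=\beta$.

**Markov Decision Process.** We consider a finite episodic Markov decision process (MDP) with initial distribution $\nu$ and transition probabilities $P(s'|s,a)$. Missing probability mass means termination, after which rewards and values are zero. Rewards may be random and are scaled so that $|R_t|\le1/2$. Their mean at a pair $x=(s,a)$ is $\bar R(x)$.

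The target policy $\pi$ and the distribution $\nu$ are known. Put $\nu_\pi(s,a)=\nu(s)\pi(a|s)$ and $P_\pi(x,(s',a'))=P(s'|x)\pi(a'|s')$. The normalized value function and return are

$$q_\gamma=(1-\gamma)\bar R+\gamma P_\pi q_\gamma,\qquad J_\gamma=\langle\nu_\pi,q_\gamma\rangle .$$

**Off-Policy Evaluation.** The data are $K$ independent trajectories from a behaviour policy $\mu$, each of length at most $T$. We assume $\mu(a|s)>0$ whenever $\pi(a|s)>0$, and write $\rho=\pi/\mu$ and $X_t=(S_t,A_t)$. Let $m(x)$ be the expected number of visits to $x$ in one trajectory, and let $\bar T=\sum_xm(x)$ be the expected length.

**Stationary Distributions.** The undiscounted behaviour distribution is $d_\mu=m/\bar T$. For a discount factor $z$, define

$$u_z=\sum_{t\ge0}z^t\nu_\pi P_\pi^t,\qquad d_{\pi,z}=(1-z)u_z,\qquad w_z=\frac{u_z}{m},$$

with $0/0=0$. The value $w_z(x)$ is the average of $z^t\prod_{j\le t}\rho(A_j|S_j)$ over visits to $x$. It is therefore the state-action version of the Average-DICE regression function. Since $d_{\pi,z}/d_\mu=(1-z)\bar T\,w_z$, we call $w_z$ the *ratio at $z$*.

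## 3 Related Works

Minimax methods pair a value class with a ratio class at the same discount factor (Uehara et al., 2020). More recently, van der Laan and Kallus (2025, 2026) showed that target occupancy weights make fitted Q-evaluation contract in $L^2$, and that these weights can be fitted without Bellman completeness.

The closest work on mismatched discount factors concerns linear temporal difference learning. Hallak et al. (2016) give the emphatic trace its own decay rate $\beta$ and obtain an $L^2$ contraction when $\beta>\gamma^2$. Gelada and Bellemare (2019) also discount their correction separately. Our result for $\beta>\gamma^2$ uses the same contraction. The new regime is $\beta\le\gamma^2$. Higher $L^r$ norms appear in the analysis of approximate value iteration (Munos, 2007), where the approximation error of every iterate must be controlled.

Our estimator builds tests from pairs of candidate values, an idea we take from Xie and Jiang (2021). Its linear variant uses a kernel Bellman loss (Feng et al., 2019).

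Our lower bounds borrow randomly planted state types with compensating transitions from Foster et al. (2022). Jia et al. (2024) characterize OPE under value realizability through an aggregated chain, and use long indistinguishable stretches to handle trajectory data. In those results the learner is not given a density ratio. Here the hidden types must have exactly equal ratios, and we reach the sharp exponent through a cascade of progressively shorter stretches.

Tang et al. (2021) relate values at different discount factors by Taylor expansions. The upper bound in Theorem 6.2 is a related application of classical rational interpolation. Our contribution there is the lower bound.

## 4 Distribution Corrector

The ratio at $\beta$ satisfies the flow equation $u_\beta=\nu_\pi+\beta u_\beta P_\pi$. We need only one direction of it.

**Definition 4.1.** A function $w\ge0$ is a *$\beta$-correction* if the measure $\xi=wm$ satisfies

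$$\nu_\pi+\beta\,\xi P_\pi\le\xi .$$

In particular, $w_\beta$ is a $\beta$-correction. The following lemma connects such a correction to Bellman errors at any other discount factor.

**Lemma 4.2.** *Let $w$ be a $\beta$-correction and $\xi=wm$. For $r\ge2$, put $\theta_r=\gamma^r/\beta$. Every function $\Delta$ satisfies*

$$r\left\langle\xi,\ \operatorname{sgn}(\Delta)|\Delta|^{r-1}(\Delta-\gamma P_\pi\Delta)\right\rangle\ \ge\ (1-\theta_r)\langle\xi,|\Delta|^r\rangle+\theta_r\langle\nu_\pi,|\Delta|^r\rangle .$$

For $\Delta=f-q_\gamma$, the function $\Delta-\gamma P_\pi\Delta$ is the Bellman error of $f$. Both terms on the right are nonnegative once $r\ge p$. So a candidate with the wrong initial value has a detectable Bellman error, provided that we test it with a high enough power.

## 5 Transfer Algorithm

### 5.1 Loss

Let $\mathcal F$ be a finite class of functions with values in $[-1/2,1/2]$. Let $\mathcal W$ be a finite class with values in $[0,W]$. Choose $r\ge\max\{2,p\}$, with $r>2$ if $p=2$. Set

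$$\kappa=1-\frac{\gamma^{2r-2}}{\beta}>0,\qquad \lambda=\frac{\kappa}{12rWT},\qquad \varphi(y)=\tfrac12\operatorname{sgn}(y)\left(|y|^{r-1}+|y|^{2r-3}\right).$$

The first power in $\varphi$ detects the evaluation error. The second supplies a positive term that absorbs the variance of the test.

For $f,g\in\mathcal F$ and $w\in\mathcal W$, compute along trajectory $i$

$$\mathrm{TD}_t(f)=f(X_t)-(1-\gamma)R_t-\gamma\sum_a\pi(a|S_{t+1})f(S_{t+1},a),$$

$$Z_i(f,g,w)=\sum_t w(X_t)\,\varphi\big(f(X_t)-g(X_t)\big)\,\mathrm{TD}_t(f).$$

Our estimate is $\hat J=\langle\nu_\pi,\hat f\rangle$, where

$$\hat f\in\arg\min_{f\in\mathcal F}\ \max_{g\in\mathcal F,\,w\in\mathcal W}\mathcal L(f,g,w),\qquad \mathcal L=\sum_{i=1}^K\left(\lambda Z_i-\lambda^2Z_i^2\right).$$

### 5.2 Convergence Analysis

**Theorem 5.1 (Transfer).** *Suppose that*

- *$q_\gamma\in\mathcal F$, and*
- *some $w^\circ\in\mathcal W$ satisfies $\langle m,|w^\circ-w^{\mathrm c}|\rangle\le\eta$ for a $\beta$-correction $w^{\mathrm c}$.*

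*Let $\ell=\log(2|\mathcal F||\mathcal W|/\delta)$. With probability at least $1-\delta$,*

$$|\hat J-J_\gamma|\le\left(\frac{48\,r^2\,WT\,\ell}{\theta_r\,\kappa\,K}+\frac{4r\eta}{\theta_r}\right)^{1/r}.$$

The term $\eta$ allows an approximate corrector, such as one fitted on separate data. When $w_\beta\in\mathcal W$ we have $\eta=0$, and the theorem gives three regimes.

| Regime | Choice of $r$ | $\theta_r$ | $\kappa$ | Rate in $K$ |
|---|---|---|---|---|
| $\beta>\gamma^2$ | $2$ | $\gamma^2/\beta$ | $1-\gamma^2/\beta$ | $K^{-1/2}$ |
| $\beta=\gamma^2$, $K\ge3$ | $2+1/\log K$ | at least $\gamma$ | at least $(1-\gamma)/\log K$ | $(\log K/K)^{1/2}$ |
| $\beta<\gamma^2$ | $p$ | $1$ | $1-\beta/\gamma^2$ | $K^{-1/p}$ |

Because Definition 4.1 is an inequality, a correction is sometimes available without modelling any density ratio. Let $n(s)=\sum_am(s,a)$.

**Corollary 5.2 (No ratio class).** *Suppose that $q_\gamma\in\mathcal F$, that $\rho\le C$ is known, and that for a known $\Lambda>1$,*

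$$\nu(s')+\sum_{s,a}n(s)\pi(a|s)P(s'|s,a)\le\Lambda\,n(s')\quad\text{for all }s'.$$

*Then Theorem 5.1 applies with $\mathcal W=\{\Lambda\rho\}$, $W=\Lambda C$, $\beta=1/\Lambda$ and $\eta=0$.*

The number $\Lambda$ measures how much one target step inflates the behaviour state distribution. If $\Lambda\le1+c/H$, then $p\le c$. The choice $r=\max\{p,3\}$ gives $\kappa\ge1/H$ and $\theta_r\ge\gamma^3$. For fixed $c$ and $\gamma\ge1/2$, the sample complexity is then polynomial in $C,H,T,\ell$ and $1/\varepsilon$.

For linear values and a known correction, a convex method also passes the threshold $\beta=\gamma^2$, at a slower rate.

**Proposition 5.3 (Linear values).** *Let $w\le W$ be a known $\beta$-correction. Suppose $q_\gamma=\psi^\top\vartheta^*$ for known features with $\|\psi(x)\|_2\le1$, and $\|\vartheta^*\|_2\le1/2$. Let $r$ be the smallest even integer with $r\ge p$, and define*

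$$\hat M(\vartheta)=\frac1K\sum_{i,t}w(X_t^i)\,\psi(X_t^i)^{\otimes(r-1)}\,\mathrm{TD}_t^i(\psi^\top\vartheta).$$

*If $\hat\vartheta$ minimizes $\|\hat M(\vartheta)\|_2^2$ over $\|\vartheta\|_2\le1/2$, then*

$$\mathbb E\left|\langle\nu_\pi,\psi^\top\hat\vartheta\rangle-J_\gamma\right|\le\left(\frac{3rWT}{\gamma^2\sqrt K}\right)^{1/r}.$$

The objective is a convex quadratic. Its coefficients can be computed with the kernel $(\psi(x)^\top\psi(x'))^{r-1}$, without forming tensors. The proofs for Sections 4 and 5 are in Appendix A.

## 6 Limits of Transfer

The exponent $1/2$ cannot be improved, since OPE includes the estimation of a single mean reward. The next theorem shows that the exponent $1/p$ cannot be improved either.

**Theorem 6.1 (Optimality).** *Let $\beta<\gamma$ and $K\ge1$. Let $A\ge\max\{2,\beta^{-9}\}$ be an integer, and put $K'=700AK$. There is a finite family of MDPs, with common states, initial state and policies, such that*

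- *$\pi$ is deterministic and $\mu$ is uniform over $A$ actions,*
- *$w_\beta$ is the same function in every MDP, and $w_\beta\le16AH$,*
- *$q_\gamma$ is one of two fixed functions,*
- *$d_{\pi,\gamma}\le80A\,d_\mu$, and*
- *trajectories have length at most $2H\log K'$.*

*For every estimator based on $K$ trajectories, some MDP in the family gives*

$$|\hat J-J_\gamma|\ge\frac{\gamma^2\,(K')^{-1/p}}{32\,(\log K')^2}$$

*with probability at least $1/3$.*

Two actions suffice whenever $\beta\ge0.93$. Theorem 5.1 applies to this family with $|\mathcal F|=2$ and $|\mathcal W|=1$. For fixed $\beta<\gamma^2$, the two bounds agree up to a power of $\log K$. Hence no guarantee that is polynomial in $T$ and independent of the number of states can have a better exponent.

The construction mixes two kinds of probability mass. One is large and arrives late, and the other is small and arrives early. They have equal weight at discount factor $\beta$, so the ratio cannot separate them, but they have very different weights at $\gamma$.

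We now remove the value class and allow several ratios.

**Theorem 6.2 (Ratios alone).** *Suppose the ratios at distinct $\beta_1,\dots,\beta_k\in(0,1)$ are known. Define the Blaschke product*

$$B(z)=\prod_{j=1}^k\frac{z-\beta_j}{1-\beta_jz}.$$

1. *If $w_\gamma\le W$ for a known $W$, then some estimator satisfies*
$$\mathbb E|\hat J-J_\gamma|\le\frac{5k}{2}|B(\gamma)|+\frac{WT}{2H\sqrt K}.$$
2. *For each $K$, there is a finite family of two-action MDPs with common policies, uniform $\mu$, common ratios $w_{\beta_1},\dots,w_{\beta_k}$, and $w_\gamma\le32H$. For every estimator, some MDP in the family gives, with probability at least $1/3$,*
$$|\hat J-J_\gamma|\ge\frac{\gamma^4}{65k}\,|B(\gamma)|\,(4K)^{-\log_2(1/\gamma)}.$$

For $\gamma\ge1/2$, the last factor is at least $1/4$ whenever $4K\le2^H$. A single ratio at half or twice the evaluation horizon has $|B(\gamma)|\ge1/3$. Without a value class, it therefore leaves a constant error until the sample size is exponential in $H$. The proofs are in Appendices B and C.

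## 7 Conclusion

Under value realizability, a bounded correction at one discount factor supports evaluation at every other discount factor. On large state spaces, the optimal error exponent is $\min\{1/2,\log\gamma/\log\beta\}$. In this setting, refitting the correction is unnecessary for the parametric rate when $\gamma<\sqrt\beta$. Beyond that point, no estimator that has only the old correction and the value class can retain that rate in the worst case.

We have not determined the optimal dependence on $T$, $W$ and the class sizes, or the exact logarithmic factors. It also remains open whether a computationally efficient method attains the optimal exponent.

## References

- F. Che, B. Chan, C. Ma and A. R. Mahmood. Average-DICE: Stationary distribution correction by regression. arXiv:2503.02125, 2025.
- P. Duren. *Theory of $H^p$ Spaces*. Academic Press, 1970.
- Y. Feng, L. Li and Q. Liu. A kernel loss for solving the Bellman equation. NeurIPS, 2019.
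- D. Foster, A. Krishnamurthy, D. Simchi-Levi and Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. COLT, 2022.
- C. Gelada and M. Bellemare. Off-policy deep reinforcement learning by bootstrapping the covariate shift. AAAI, 2019.
- A. Hallak, A. Tamar, R. Munos and S. Mannor. Generalized emphatic temporal difference learning: Bias-variance analysis. AAAI, 2016.
- Z. Jia, A. Rakhlin, A. Sekhari and C.-Y. Wei. Offline reinforcement learning: Role of state aggregation and trajectory data. COLT, 2024.
- Q. Liu, L. Li, Z. Tang and D. Zhou. Breaking the curse of horizon: Infinite-horizon off-policy estimation. NeurIPS, 2018.
- R. Munos. Performance bounds in $L_p$-norm for approximate value iteration. *SIAM Journal on Control and Optimization*, 2007.
- O. Nachum, Y. Chow, B. Dai and L. Li. DualDICE: Behavior-agnostic estimation of discounted stationary distribution corrections. NeurIPS, 2019.
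- Y. Tang, M. Rowland, R. Munos and M. Valko. Taylor expansion of discount factors. ICML, 2021.
- M. Uehara, J. Huang and N. Jiang. Minimax weight and Q-function learning for off-policy evaluation. ICML, 2020.
- L. van der Laan and N. Kallus. Fitted Q-evaluation without Bellman completeness via occupancy weighting. arXiv:2512.23805, 2025.
- L. van der Laan and N. Kallus. Fitted occupancy-ratio evaluation without Bellman completeness. arXiv:2607.05375, 2026.
- T. Xie and N. Jiang. Batch value-function approximation with only realizability. ICML, 2021.

## Appendix A: Upper Bounds

### Proof of Lemma 4.2

Convexity of $y\mapsto|y|^r$ gives, pointwise,

$$r\operatorname{sgn}(\Delta)|\Delta|^{r-1}(\Delta-\gamma P_\pi\Delta)\ge|\Delta|^r-\gamma^r|P_\pi\Delta|^r\ge|\Delta|^r-\gamma^rP_\pi|\Delta|^r .$$

The second step is Jensen's inequality, with value zero at termination. Integrate against $\xi$ and use $\xi P_\pi\le(\xi-\nu_\pi)/\beta$. ∎

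### Proof of Theorem 5.1

We have $|\mathrm{TD}_t(f)|\le1$, and $|\varphi(y)|\le|y|^{r-1}$ for $|y|\le1$. Hence $|\lambda Z_i|\le\lambda WT\le1/2$. For $|y|\le1/2$ we use

$$e^{y-y^2}\le1+y,\qquad e^{-y+y^2}\le1-y+3y^2. \tag{1}$$

**The true value has small loss.** The error $\mathrm{TD}_t(q_\gamma)$ has mean zero given $X_t$. So $\mathbb EZ_i(q_\gamma,g,w)=0$ for all $g$ and $w$. The first inequality in (1) and independence give $\mathbb Ee^{\mathcal L(q_\gamma,g,w)}\le1$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$,

$$\max_{g,w}\mathcal L(q_\gamma,g,w)\le\ell. \tag{2}$$

**Bound the mean and second moment of one test.** Fix $f\in\mathcal F$. Put $\Delta=f-q_\gamma$, $\xi=w^{\mathrm c}m$, $D=\langle\xi,|\Delta|^{2r-2}\rangle$ and $Z=Z_1(f,q_\gamma,w^\circ)$.

The conditional mean of $\mathrm{TD}_t(f)$ is $\Delta-\gamma P_\pi\Delta$, which is at most one in absolute value. Replacing $w^\circ$ by $w^{\mathrm c}$ therefore changes $\mathbb EZ$ by at most $\eta$. Apply Lemma 4.2 with exponents $r$ and $2r-2$, and use $\theta_r\le1$, to obtain

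$$\mathbb EZ\ge\frac{\theta_r}{2r}\langle\nu_\pi,|\Delta|^r\rangle+\frac{\kappa}{4r}D-\eta .$$

The Cauchy–Schwarz inequality along the trajectory gives

$$\mathbb EZ^2\le T\langle m,(w^\circ)^2\varphi(\Delta)^2\rangle\le WT(D+\eta).$$

Since $3\lambda WT=\kappa/(4r)$, the terms in $D$ cancel:

$$\mathbb EZ-3\lambda\mathbb EZ^2\ge\frac{\theta_r}{2r}\langle\nu_\pi,|\Delta|^r\rangle-2\eta. \tag{3}$$

**A wrong value has large loss.** The second inequality in (1) gives

$$\mathbb Ee^{-\mathcal L(f,q_\gamma,w^\circ)}\le\exp\left(-K\lambda(\mathbb EZ-3\lambda\mathbb EZ^2)\right).$$

Together with (3), this shows that with probability at least $1-\delta/2$, every $f\in\mathcal F$ satisfies

$$\mathcal L(f,q_\gamma,w^\circ)\ge K\lambda\left(\frac{\theta_r}{2r}\langle\nu_\pi,|f-q_\gamma|^r\rangle-2\eta\right)-\ell. \tag{4}$$

**Combine the bounds.** By (2) and the definition of $\hat f$, the left side of (4) is at most $\ell$ at $f=\hat f$. Jensen's inequality then yields

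$$|\hat J-J_\gamma|^r\le\langle\nu_\pi,|\hat f-q_\gamma|^r\rangle\le\frac{2r}{\theta_r}\left(\frac{2\ell}{K\lambda}+2\eta\right).$$

Substituting $\lambda$ completes the proof. ∎

### Proof of Corollary 5.2

For $w=\Lambda\rho$ we have $\xi(s,a)=\Lambda n(s)\pi(a|s)$. Multiplying the assumed inequality by $\pi(a'|s')$ gives $\nu_\pi+\Lambda^{-1}\xi P_\pi\le\xi$. ∎

### Proof of Proposition 5.3

Let $M(\vartheta)=\mathbb E\hat M(\vartheta)$ and $\zeta=\sup_{\|\vartheta\|_2\le1/2}\|\hat M(\vartheta)-M(\vartheta)\|_2$. The map $\hat M$ averages $K$ independent affine maps. Each has a linear part of Frobenius norm at most $2WT$ and a constant part of norm at most $WT/2$. Hence $\mathbb E\zeta\le3WT/(2\sqrt K)$.

Since $M(\vartheta^*)=0$, optimality of $\hat\vartheta$ gives $\|M(\hat\vartheta)\|_2\le2\zeta$. Put $\Delta=\psi^\top(\hat\vartheta-\vartheta^*)$. As $r$ is even and $r\ge p$, Lemma 4.2 gives

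$$\theta_r\langle\nu_\pi,|\Delta|^r\rangle\le r\,(\hat\vartheta-\vartheta^*)^{\otimes(r-1)}\cdot M(\hat\vartheta)\le2r\zeta .$$

Take expectations, use $\theta_r=\gamma^{r-p}\ge\gamma^2$, and apply Jensen's inequality. ∎

## Appendix B: The Lower Bound under Value Realizability

We first give a construction that serves both lower bounds.

### The Required Lemma

**Skeletons.** A *skeleton* is a finite set $\mathcal V$ of nodes with rewards, a substochastic transition matrix $Q$, and entry weights $\iota$ of total mass at most $1/2$. Some nodes are grouped into pairs of *twins*. We write $\bar v$ for the twin of $v$, with $\bar v=v$ for an unpaired node. Nodes have ranks, twins share a rank, and $Q$ strictly increases the rank.

All pairs are arranged in *corridors*. A corridor of length $L\ge2$ consists of $L$ consecutive pairs with zero rewards, forming two parallel lanes. The matrix $Q$ moves along each lane with probability one. The weights $\iota$ and all other transitions enter a corridor only at its first pair. Let $E$ be the set of nodes in first pairs. We require $Q(v,E)\le1/2$ for every $v$.

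Two skeletons, indexed by $\sigma\in\{+1,-1\}$, are *matched* if they differ only in

- the rewards at a set of *marked* nodes, and
- the rows of $Q$ at last pairs of corridors, in such a way that $\bar Q(v,\cdot)=\frac12(Q(v,\cdot)+Q(\bar v,\cdot))$ does not depend on $\sigma$.

Define $U_z^\sigma=z\,\iota(I-zQ_\sigma)^{-1}$. Call $z$ *balanced* if $U^\sigma_z(v)=U^\sigma_z(\bar v)$ for all $v\in E$ and both $\sigma$. Finally, put

$$\tau(v)=\frac{1-\gamma}{8}\sum_\sigma\left(U_\gamma^\sigma(v)+U_\gamma^\sigma(\bar v)\right).$$

This measure agrees on twins and has total mass at most $1/2$.

**From skeletons to MDPs.** Add an initial state $s_0$ with zero rewards and use actions $0,\dots,A-1$. The target policy always takes action $0$, and the behaviour policy is uniform. The probability of moving to node $v$ is as follows.

| From | Action $0$ | Each other action |
|---|---|---|
| $s_0$ | $\iota(v)$ | $\tau(v)+\mathbf 1[v\in E]\,\iota(\bar v)/(A-1)$ |
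| node $v'$ | $Q_\sigma(v',v)$ | $\mathbf 1[v\in E]\,\bar Q(v',\bar v)/(A-1)$ |

At a node, action $0$ pays the node's reward and other actions pay zero. Thus $U_z^\sigma$ is the discounted target occupancy of the nodes. The jumps $\tau$ provide coverage, and the mirrored moves equalize the behaviour visits to the two lanes.

To hide the lanes, replace each pair by $2M$ states, where $M\ge12K^2|\mathcal V|$. A *split* assigns half of these states to each twin. Entering a twin means entering a uniformly random state of its half. Our family consists of both signs and all splits. The return depends only on $\sigma$, and we denote it by $J^\sigma$.

Call a trajectory *revealing* if it visits a marked node or both ends of some corridor.

**Lemma B.1.** *The family built from two matched skeletons has the following properties.*

1. *$w_\gamma\le16AH$ and $d_{\pi,\gamma}\le80A\,d_\mu$.*
2. *If $z$ is balanced, then $w_z$ is the same throughout the family. If twins have equal target values at $\gamma$, then $q_\gamma$ depends only on $\sigma$.*
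3. *Suppose a behaviour trajectory is revealing with probability at most $1/(4K)$. Then every estimator has error at least $|J^+-J^-|/2$, with probability at least $1/3$, in some member of the family.*

*Proof.* **Coverage.** Let $n(v)$ be the probability that a behaviour trajectory visits $v$. Then

$$n(v)=\frac{\iota(v)+(nQ_\sigma)(v)}{A}+\mathbf 1[v\in E]\,\frac{\iota(\bar v)+(n\bar Q)(\bar v)}{A}+\Big(1-\frac1A\Big)\tau(v). \tag{5}$$

At any state belonging to $v$, the ratio $w_z$ equals $AU_z^\sigma(v)/n(v)$ for action $0$ and vanishes for other actions. Also $w_z(s_0,0)=A$.

By (5), $n(v)\ge\tau(v)/2\ge U_\gamma^\sigma(v)/(16H)$, so $w_\gamma\le16AH$. From any node, a behaviour trajectory continues with probability at most $1/A+1/(2A)\le3/4$. Hence $\bar T\le5$, and $d_{\pi,\gamma}/d_\mu=\bar Tw_\gamma/H\le80A$.

**The known functions.** We show by induction on rank that $n$ agrees on twins and does not depend on $\sigma$. If this holds below the rank of $v$, then $(nQ_\sigma)(v)=(n\bar Q)(v)$, so (5) does not depend on $\sigma$. For $v\in E$, it is now symmetric in $v$ and $\bar v$. At later pairs, symmetry follows because the lanes are parallel and $\tau$ is symmetric.

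The same induction applies to $U_z^\sigma=z\iota+zU_z^\sigma Q_\sigma$, with symmetry on $E$ supplied by balance. So $w_z$ depends on neither the sign nor the split.

Nonzero actions have identical rewards and transitions at twins. If the target values also agree on twins, then $q_\gamma$ does not depend on the split.

**Indistinguishability.** Define the *projected* trajectory by recording actions and rewards, but only the pair or unpaired node to which each state belongs.

Consider a projected trajectory that is not revealing. Its only transitions that can depend on $\sigma$ use action $0$ at a last pair. To reach that pair, it must have entered the corridor after the first pair, through a jump $\tau$ from $s_0$. This happens at most once, and the two lanes are then equally likely. Summing over the lanes replaces $Q_\sigma$ by $\bar Q$. The projected trajectory therefore has the same probability under both signs. Consequently, the two laws of $K$ projected trajectories are within total variation distance $1/4$.

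Now draw the splits independently and uniformly, and condition on all visited nodes, actions and rewards. Each pair is visited at most $K$ times. So the probability that some paired state is drawn twice is at most $K^2|\mathcal V|/(2M)\le1/24$. When there is no repetition, symmetry makes the labels observed at each pair a uniform sequence of distinct states. Such labels can be generated from the projected data alone.

The two laws of the full data, averaged over splits, are thus within distance $1/4+2/24=1/3$. Every test of $\sigma$ has average error probability at least $1/3$. An estimate with error below $|J^+-J^-|/2$ identifies $\sigma$, which proves the last claim. ∎

### Proof of Theorem 6.1

**Choose the lengths.** Put

$$b=\log(1/\beta),\qquad h=1+\lceil1/b\rceil,\qquad N=\lceil(\log K')/b\rceil .$$

Then $1\le bh\le1+2b$. The assumption on $A$ gives $\log A\ge9b$, so $N\ge2h$. Let $k\ge1$ be the largest integer with $2^kh\le N$. It satisfies

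$$2^k\le bN\le\log K'+b\le\tfrac{10}{9}\log K'. \tag{6}$$

Set $t_{-1}=t_0=0$ and $t_i=N-(2^{k+1-i}-1)h$ for $1\le i\le k+1$. The main route of the skeleton has the following stages.

- Stage $0$ is a line of unpaired nodes with zero rewards, at positions $0,\dots,t_1-1$.
- Stage $i$, for $1\le i\le k$, is a corridor at positions $t_i,\dots,t_{i+1}-1$. Its length is $L_i=2^{k-i}h$, and we call its lanes *old* and *new*.
- Stage $k+1$ is a line of $\lceil H\rceil$ marked nodes, starting at position $N$, each with reward $\sigma/2$.

There are also two unmarked lines $G^+$ and $G^-$. Each has $\lceil H\rceil$ nodes, with rewards $1/2$ and $-1/2$ respectively. These lines and the marked line end in termination. The values at their first nodes are $g$, $-g$ and $\sigma g$, where

$$g=\tfrac12\left(1-\gamma^{\lceil H\rceil}\right)>0.31 .$$

**Define the transitions.** Put $a_i=2^{-i}\beta^{t_i}/4$ for $0\le i\le k$. The entry weight is $a_0$ at position $0$ and $a_i$ at the start of the new lane of corridor $i$. These weights sum to at most $1/2$.

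The last node of stage $0$ moves to the old lane of corridor $1$ with probability $1/2$, and otherwise terminates. Define $y_{k+1}=g$ and $y_i=\gamma^{L_i}y_{i+1}/4$. With $\epsilon_i=\sigma y_{i+1}/g\in[-1,1]$, the last pair of corridor $i$ has the following rows.

| Lane | To $G^+$ | To $G^-$ | Forward |
|---|---|---|---|
| old | $\frac12+\frac{\epsilon_i}{8}$ | $\frac12-\frac{\epsilon_i}{8}$ | $0$ |
| new | $\frac14-\frac{\epsilon_i}{8}$ | $\frac14+\frac{\epsilon_i}{8}$ | $\frac12$ |

A forward move enters the old lane of corridor $i+1$, or the marked line when $i=k$. The column sums do not depend on $\sigma$, so the skeletons are matched.

**Check the ratio and the values.** At the start of corridor $i$, the new lane has $U_\beta^\sigma=\beta a_i$. The old lane has

$$U_\beta^\sigma=\tfrac12\,\beta\,a_{i-1}\,\beta^{t_i-t_{i-1}}=\beta a_i .$$

So $\beta$ is balanced.

By backward induction, both rows of the table have expected next value $\sigma y_{i+1}/4$. Twins therefore have equal values, and the value at the start of corridor $i$ is $\sigma y_i$.

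Lemma B.1 and the inequality $w_\beta\le w_\gamma$ now give the stated properties of the ratio, the values and the coverage. The trajectory length is at most $1+N+\lceil H\rceil\le2H\log K'$, because $b\ge1/H$.

Every entry point contributes a value of sign $\sigma$ to the return. Keeping only position $0$ and using (6), we get

$$\sigma J^\sigma\ge\gamma\,a_0\,\frac{\gamma^{t_1}y_1}{2}=\frac g8\,\gamma^{N+1}4^{-k}\ge\frac{\gamma^2(K')^{-1/p}}{32(\log K')^2}. \tag{7}$$

**Bound the behaviour visits.** Let $j\le N$ be a position in stage $i$. The target policy visits it with probability at most $a_{i-1}/2+a_i\le\beta^{t_{i-1}}/4$, where $a_{-1}=a_{k+1}=0$. The $\iota$-mass of the position is at most this probability, and its $\tau$-mass is at most half of it. So the probability $e_j$ that the behaviour policy moves directly from $s_0$ to position $j$ satisfies $e_j\le\frac38\beta^{t_{i-1}}$.

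For $i\le k$, the choice of lengths gives

$$N-t_{i-1}\le2^{k+2-i}h=4(N-t_{i+1}+h)\le4(N-j+h).$$

The outer inequality also holds for $j=N$, since $N-t_k=h$. Hence $e_j\le\frac38\beta^{N-4(N-j+h)}$.

Let $n_j$ be the probability that a behaviour trajectory visits position $j$. From any node on the main route, the probability of advancing one position is at most $1/A$, including mirrored moves. Thus $n_j\le e_j+n_{j-1}/A$, with $n_{-1}=0$. Since $\beta^{-4}/A\le2^{-5/9}$, summing a geometric series gives

$$n_j\le2\beta^{N-4(N-j+h)}. \tag{8}$$

**Bound the probability of revealing.** We have $N-t_i+h=2L_i$. By (8), a trajectory visits both ends of corridor $i$ with probability at most

$$n_{t_i}A^{1-L_i}\le2A\beta^N(\beta^{-8}/A)^{L_i}\le2A\beta^N\beta^{L_i}\le2A\beta^N\exp(-2^{k-i}).$$

These probabilities sum to at most $2A\beta^N$.

A trajectory reaches the marked line either through position $N$ or through a direct jump. The $\tau$-mass of that line is at most $a_k\le\beta^{N-h}$. So the probability of reaching it is at most

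$$3\beta^{N-4h}\le3e^4\beta^{N-8}\le164A\beta^N .$$

In total, a trajectory is revealing with probability at most $166A\beta^N\le166/(700K)<1/(4K)$. Lemma B.1 and (7) complete the proof. ∎

## Appendix C: Ratios without a Value Class

### Proof of Theorem 6.2

For a power series $F$, let $\|F\|_1$ be the sum of the absolute values of its coefficients. This norm is submultiplicative.

We use Hardy's inequality (Duren, 1970, Chapter 3), with its constant rounded up. If $F(z)=\sum_tF_tz^t$ is analytic on a neighbourhood of the closed unit disc, then $\sum_t|F_t|/(t+1)$ is at most $3.15$ times the mean of $|F|$ on the unit circle. The product $B$ maps the circle around itself $k$ times with increasing argument, so the mean of $|B'|$ is $k$. Applying the inequality to $B'$ gives

$$\|B\|_1\le1+3.15k<5k. \tag{9}$$

**Upper bound.** There are real numbers $c_1,\dots,c_k$ such that

$$\frac{1-B(\gamma)B(z)}{1-\gamma z}=\sum_j\frac{c_j}{1-\beta_jz}.$$

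This is immediate if $\gamma$ is one of the $\beta_j$. Otherwise, the singularity at $1/\gamma$ is removable because $B(\gamma)B(1/\gamma)=1$. The left side then has only simple poles at the points $1/\beta_j$ and vanishes at infinity.

Comparing coefficients and using (9) gives

$$\sum_{t\ge0}\Big|\gamma^t-\sum_jc_j\beta_j^t\Big|=|B(\gamma)|\,\Big\|\frac{B(z)}{1-\gamma z}\Big\|_1\le5kH|B(\gamma)| .$$

Let $\hat w$ be $\sum_jc_jw_{\beta_j}$ clipped to $[0,W]$. Clipping cannot increase the distance to $w_\gamma$, so $\langle m,|\hat w-w_\gamma|\rangle\le5kH|B(\gamma)|$. The estimator

$$\hat J=\frac1{HK}\sum_{i,t}\hat w(X_t^i)R_t^i$$

has bias at most $5k|B(\gamma)|/2$ and standard deviation at most $WT/(2H\sqrt K)$.

**Lower bound.** The polynomials $\prod_j\big[(z-\beta_j)\sum_{t<d}(\beta_jz)^t\big]$ converge to $B$ in $\|\cdot\|_1$ as $d\to\infty$. By (9), we can rescale one of them to obtain a real polynomial $F(z)=\sum_tF_tz^t$ with

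$$\|F\|_1=\tfrac12,\qquad F(\beta_j)=0\ \text{ for all }j,\qquad|F(\gamma)|\ge\frac{|B(\gamma)|}{10k}.$$

Take $A=2$. Use one corridor of length $L=1+\lceil\log_2(4K)\rceil$, with lanes labelled $+1$ and $-1$, and the lines $G^\pm$ from Appendix B. No nodes are marked.

For each $t$ with $F_t\ne0$, add a line of $t+1$ nodes with zero rewards and entry weight $|F_t|$. Its last node enters lane $\operatorname{sgn}(F_t)$ with probability $1/2$, and otherwise terminates. The last node of lane $e\in\{+1,-1\}$ moves to $G^{e\sigma}$. The two skeletons are matched.

At the first pair, the difference between the occupancies $U_z^\sigma$ of the two lanes is $z^2F(z)/2$. Every $\beta_j$ is therefore balanced, and

$$J^\sigma=\tfrac12\,\sigma\,g\,\gamma^{L+2}F(\gamma),\qquad |J^\sigma|\ge\frac{\gamma^4}{65k}\,|B(\gamma)|\,(4K)^{-\log_2(1/\gamma)} .$$

A trajectory is revealing with probability at most $2^{1-L}\le1/(4K)$. Lemma B.1 gives the common ratios, the bound $w_\gamma\le32H$ and the claimed error. ∎
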